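# A Sharp Logarithmic Bound for the Effect of Summable Inertia on an Extragradient Method for Monotone Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial extragradient methods often require the inertial displacements to have a finite total length $\varepsilon$. We ask how far these displacements can move the iterates and their limit. We study a relaxed method with constant parameters and a shortened second step in a real Hilbert space. The problem is generated by a convex function and by an operator that is monotone and $L$-Lipschitz on the whole space. For every stepsize below $1/L$ and every starting point within unit distance of a solution, inertia moves the entire trajectory by $O(1/\sqrt{\log(1/\varepsilon)})$. In infinite dimensions, a single inertial step can move the limit by this order. We then consider unconstrained problems in which the stepsize is a bounded multiple of $1/L$ and satisfies the Lipschitz test only at the evaluated points. The bound survives when the two steps are equal and unrelaxed. If the second step is shortened or relaxed by any amount, an arbitrarily small inertial step can move the limit by a fixed distance.

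**Keywords:** extragradient method; inertial term; equilibrium problem; mixed variational inequality; stability; modulus of continuity

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $E$, and let $f$ be a bifunction that vanishes on the diagonal. The equilibrium problem [1] is:

$$\text{Find } q\in K \text{ such that } f(q,y)\ge 0,\quad \forall y\in K. \tag{1}$$

Tran et al. [2] adapted the extragradient method of Korpelevich [3] to (1). Vinh and Muu [4] added an inertial term:

$$\begin{cases}\rho_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\arg\min_{y\in K}\{\lambda f(\rho_n,y)+\frac12\|\rho_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in K}\{\lambda f(v_n,y)+\frac12\|\rho_n-y\|^2\},\end{cases} \tag{2}$$

where $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$ and $\sum\epsilon_n<\infty$. Wairojjana et al. [5], building on [6], shortened the second stepsize to $\mu\lambda$ and added a relaxation step.

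Under the summability condition, inertia is a perturbation of total size $\varepsilon=\sum\epsilon_n$. Convergence theorems do not say whether the perturbed method reaches nearly the same solution as the method without inertia. We therefore ask: *how far can inertia of total size $\varepsilon$ move the iterates and their limit, and does the short second step matter?*

For a nonexpansive iteration, the answer is at most $\varepsilon$. However, Gorbunov et al. [7] showed that the extragradient map need not be nonexpansive, with equal or unequal steps. Boob and Guzmán [8] derived finite-horizon stability bounds from its approximate nonexpansiveness. Zhang et al. [9] considered convex-concave problems on a set of diameter $D$, with stepsize $1/L$. For an initial perturbation $\varepsilon$, they bounded the squared deviation of the averaged output after $n$ steps by $O(\min\{\varepsilon^2e^{O(n)},\varepsilon^2+n^2,D^2\})$. This bound does not tend to zero with $\varepsilon$ uniformly in $n$. For Nesterov's method, exponential instability was proved by Attia and Koren [10].

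We answer the question for the bifunctions

$$f(x,y)=\langle Gx,y-x\rangle+\varphi(y)-\varphi(x), \tag{3}$$

where $G$ is monotone and $L$-Lipschitz on $E$ and $\varphi$ is convex. This class contains the Nash–Cournot and Volterra examples of [5]. We take a constant stepsize $\lambda$, a shortening factor $\mu\in(0,1]$ and a relaxation factor $\beta\in(0,1]$.

- If $\lambda L<1$, the method stays within $O(\|\rho_0-v_0\|+\varepsilon)$ of one relaxed proximal point orbit for all time (Theorem 1).
- If $\lambda L<1$ and the start is within unit distance of a solution, inertia moves the trajectory by $O(1/\sqrt{\log(1/\varepsilon)})$ (Theorem 2). For all these parameters, one inertial step can move the limit by this order in an infinite-dimensional space (Theorem 3).
- Suppose that the problem is unconstrained, $\lambda L$ is bounded, and the stepsize condition holds only at the evaluated points. Then the bound remains valid exactly when $\mu=\beta=1$ (Theorem 4).

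The view of an extragradient step as an inexact proximal step is well known [11,12]. For equal steps, a residual decreases along the iterations [7,13], and this controls the errors in the unconstrained case. The computations in [7] show that this decrease is lost when the second step is shorter. Lemma 5 bounds the accumulated error without it.

Section 2 collects the tools. Section 3 states the method and proves the upper bounds. Section 4 proves sharpness, and Section 5 treats locally verified stepsizes.

## 2. Preliminaries

A map $V$ defined on a subset of $E$ is *monotone* if $\langle Vx-Vy,x-y\rangle\ge0$ for all $x,y$ in its domain. It is *$k$-cocoercive*, with $k>0$, if

$$\langle Vx-Vy,x-y\rangle\ge k\|Vx-Vy\|^2 .$$

This holds exactly when $I-2kV$ is nonexpansive. The Kirszbraun–Valentine theorem therefore gives the first lemma.

**Lemma 1.** [14] *A $k$-cocoercive map on a subset of $E$ has a $k$-cocoercive extension to $E$. The extension is monotone and $1/k$-Lipschitz.*

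The next lemma is a two-point case of known facts on enlargements of monotone operators [11,15].

**Lemma 2.** *If $G:E\to E$ is monotone and $1$-Lipschitz, then*

$$\|Gx+Gy-2G(\tfrac{x+y}2)\|^2\le4\langle Gx-Gy,x-y\rangle .$$

**Proof.** Put $c=\frac12(x+y)$, $d=\frac12(Gx+Gy)-Gc$ and $p=c+d/2$. Averaging the monotonicity inequalities for $(x,p)$ and $(y,p)$ gives

$$\tfrac14\langle Gx-Gy,x-y\rangle\ge\tfrac12\langle d-(Gp-Gc),d\rangle\ge\tfrac14\|d\|^2.\qquad\square$$

We assume that $f$ has the form (3) and that:

- **(A1)** $G:E\to E$ is monotone and $L$-Lipschitz;
- **(A2)** $\varphi:K\to\mathbb R$ is convex and lower semicontinuous, and is extended by $+\infty$ outside $K$;
- **(A3)** the solution set $EP(f,K)=(G+\partial\varphi)^{-1}(0)$ is nonempty.

For $\lambda>0$ and $\mu,\beta\in(0,1]$, put

$$\tau=\beta\mu,\qquad J=(I+\lambda(G+\partial\varphi))^{-1},\qquad Q=(1-\tau)I+\tau J .$$

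**Lemma 3.** [16] *The maps $J$, $I-J$ and $Q$ are nonexpansive on $E$, and $\|y-Jy\|$ does not increase along orbits of $Q$. If $x_n-Jx_n\to0$ and $\lim\|x_n-q\|$ exists for every $q\in EP(f,K)$, then $\{x_n\}$ converges weakly to a solution.*

## 3. The Method and Its Stability Analysis

For the bifunction (3), the subproblems in (2) are proximal steps for $\varphi$.

**Algorithm 1** (the method of [5] with constant parameters)

**Initialization:** Choose $u_{-1},u_0\in E$, $\lambda>0$, $\mu,\beta\in(0,1]$, $\theta\in[0,1)$ and a summable sequence $\epsilon_n\ge0$.

**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and compute

$$\rho_n=u_n+\theta_n(u_n-u_{n-1}),\qquad v_n=\operatorname{prox}_{\lambda\varphi}(\rho_n-\lambda G\rho_n).$$

**Step 2:** Compute

$$z_n=\operatorname{prox}_{\mu\lambda\varphi}(\rho_n-\mu\lambda Gv_n),\qquad u_{n+1}=(1-\beta)\rho_n+\beta z_n .$$

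**Remark 1.** We keep $\lambda$ constant because the stepsize rule of [5] need not lead to a solution. Take $K=\mathbb R$, $f(x,y)=x(y-x)$, $c_1=c_2=\frac12$, $\theta=0$, $u_0=1$ and $\lambda_0,\mu<1$. Put $k_n=1-\mu+\mu\lambda_n\in[\lambda_n,1]$. The quotient in formula (5) of [5] is

$$\frac{\mu\lambda_n(1-\lambda_n)k_nu_n^2}{1+u_n^2\left(\lambda_nk_n-\frac12\lambda_n^2(1+k_n^2)\right)}\in(0,\mu\lambda_n].$$

Hence $\sum\lambda_n<\infty$, and $u_{n+1}=(1-\beta\mu\lambda_n(1-\lambda_n))u_n$ has a positive limit. The only solution is $0$, so Theorem 1 of [5] does not hold with that rule.

In this section, $\lambda L\le\sigma<1$, and $C$ denotes constants depending only on $\sigma,\mu,\beta$. In all proofs we replace $(G,\varphi)$ by $(\lambda G,\lambda\varphi)$, so that $\lambda=1$.

Let $v,z$ be the points computed from $\rho_n=x$. Define

$$h=x-v,\qquad g=\frac{x-z}{\mu},\qquad e=h-g,\qquad Tx=x-\tau g .$$

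Thus $u_{n+1}=T\rho_n$. Moreover, $\bar\omega:=h-Gx\in\partial\varphi(v)$ and $\omega:=g-Gv\in\partial\varphi(z)$. Put $B=\varphi(v)-\varphi(z)-\langle\omega,v-z\rangle$. The two subgradient inequalities give

$$0\le B\le\langle\omega-\bar\omega,z-v\rangle=\langle Gx-Gv-e,z-v\rangle. \tag{4}$$

We also use the following identity, valid for any vectors $g,h$:

$$2\langle g,h\rangle-\mu\|g\|^2+2\langle h-g,h-\mu g\rangle=\|h\|^2+\|h-\mu g\|^2+\mu(1-\mu)\|g\|^2. \tag{5}$$

**Lemma 4.** *Let $x,y\in E$ and $q\in EP(f,K)$.*

*(i) The maps $T$ and $h$ are $3$-Lipschitz. Moreover, $\mu\|g\|\le2\|h\|$, $\mu B\le\|h\|^2$ and $(1-\sigma)\|x-Jx\|\le\|h\|\le2\|x-Jx\|$.*

*(ii) $\|Tx-q\|^2\le\|x-q\|^2-\tau(1-\sigma^2)\|h\|^2$.*

*(iii) $\|Tx-Qy\|^2\le\|x-y\|^2+\|e\|^2+2B$.*

**Proof.** (i) The Lipschitz bounds follow because proximal maps are nonexpansive. Since $\mu e=z-v-(1-\mu)h$, (4) gives $0\le\mu B\le\|h\|\|z-v\|-\|z-v\|^2$. Hence $\|z-v\|\le\|h\|$, which bounds $g$ and $B$. Finally, $Jx=\operatorname{prox}_\varphi(x-GJx)$, so $\|v-Jx\|\le\sigma\|x-Jx\|$.

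(ii) If $w\in Gp+\partial\varphi(p)$, then monotonicity of $G$ and the subgradient inequalities at $z$ and $p$ give

$$\langle g-w,v-p\rangle\ge-B. \tag{6}$$

Taking $(p,w)=(q,0)$ and using $\tau\le\mu$, we get

$$\|Tx-q\|^2\le\|x-q\|^2-\tau\left(2\langle g,h\rangle-\mu\|g\|^2-2B\right).$$

By (4), (5) and $z-v=h-\mu g$, the bracket is at least $\|h\|^2+\|z-v\|^2-2\sigma\|h\|\|z-v\|\ge(1-\sigma^2)\|h\|^2$.

(iii) Take $p=Jy$ and $w=y-Jy$ in (6). Since $x-y=(v-p)+(g-w)+e$,

$$\|Tx-Qy\|^2\le\|x-y\|^2+2\tau B-\tau(2-\tau)\|g-w\|^2-2\tau\langle g-w,e\rangle .$$

The last two terms sum to at most $\tau\|e\|^2$. $\square$

Algorithm 1 satisfies $\rho_{k+1}=T\rho_k+\pi_k$ with $\|\pi_k\|\le\epsilon_{k+1}$. A subscript $k$ denotes evaluation at $x=\rho_k$. Put

$$P=\sum_k\|\pi_k\|,\qquad \Omega=\sum_k(\|e_k\|^2+2B_k).$$

By induction, Lemma 4(ii) and (iii) give

$$\tau(1-\sigma^2)\sum_k\|h_k\|^2\le(\|\rho_0-q\|+P)^2, \tag{7}$$

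$$\|\rho_n-Q^n\rho_0\|\le\sqrt\Omega+P. \tag{8}$$

In particular, $\Omega<\infty$. Since $\|\rho_{k+1}-q\|\le\|\rho_k-q\|+\|\pi_k\|$, Lemma 3 shows that $\{\rho_n\}$, and hence $\{u_n\}$, converges weakly to a solution.

The next lemma bounds $\Omega$ independently of the distance to the solution set.

**Lemma 5.** *Under (A1)–(A3) and $\lambda L\le\sigma<1$, we have $\Omega\le C(\|h_0\|+P)^2$.*

**Proof.** Suppose that no such $C$ exists. The scaling $(G,\varphi,\rho_k)\mapsto(cG(\cdot/c),c^2\varphi(\cdot/c),c\rho_k)$ preserves the hypotheses. Hence there is a sequence of instances, with the same $\sigma,\mu,\beta$, such that $\Omega=1$ and $\|h_0\|+P\to0$.

We write $o(1)$ for quantities that tend to zero along this sequence when all indices are fixed. By Lemma 4(i) and induction, $h_k,g_k,B_k$ and $\rho_k-\rho_0$ are $o(1)$ for each $k$. Thus finitely many initial terms of the sums below contribute $o(1)$. By (8) and Lemmas 3 and 4(i), $\sup_k\|h_k\|$ stays bounded.

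Regard $g,h,e,\pi$ as elements of $\ell^2(\mathbb Z;E)$ that vanish for $k<0$. Denote the inner product and norm of this space by $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. Let $(Ug)_k=g_{k+1}$, $\Delta_j=U^j-I$ and $b=\sum B_k$. Then $\|e\|_2^2+2b=1$.

*Step 1: comparison with a shifted trajectory.* Define the nonnegative numbers

$$m(i,k)=\langle Gv_i-Gv_k,v_i-v_k\rangle,\qquad B(i,k)=\varphi(v_k)-\varphi(z_i)-\langle\omega_i,v_k-z_i\rangle .$$

They satisfy

$$\langle g_i-g_k,v_i-v_k\rangle=m(i,k)+B(i,k)+B(k,i)-B_i-B_k .$$

Let $N_j=\sum_{k\ge0}[m(k,k+j)+B(k,k+j)+B(k+j,k)]$. Expand $\|T\rho_{k+j}-T\rho_k\|^2$, use $\rho=v+h$, and sum over $k\ge0$. The terms $\|\rho_{k+j}-\rho_k\|^2$ telescope, and the perturbations contribute at most $4P\sup_k\|\rho_{k+j}-\rho_k\|=o(1)$. We obtain

$$2N_j+2\langle\Delta_jg,\Delta_jh\rangle_2-\tau\|\Delta_jg\|_2^2\le4b+o(1). \tag{9}$$

Since $h=g+e$ and $\|\Delta_je\|_2\le2$, the last two terms on the left sum to at least $\frac12\|\Delta_jg\|_2^2-8$. Hence, for every $j$,

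$$4N_j+\|\Delta_jg\|_2^2\le20+o(1). \tag{10}$$

*Step 2: long averages.* Let $\hat g$ be the Fourier transform of $g$, with values in the complexification of $E$. By (10), after passing to a subsequence, the measures $|\mathrm e^{i\alpha}-1|^2\|\hat g(\alpha)\|^2d\alpha/2\pi$ converge weakly to a measure $\nu_0$ on the circle. Again by (10),

$$\int\Big|\sum_{n=0}^{j-1}\mathrm e^{in\alpha}\Big|^2d\nu_0\le20\quad\text{for all } j.$$

Thus $\nu_0(\{0\})=0$. The measure $d\nu=|\mathrm e^{i\alpha}-1|^{-2}d\nu_0$ satisfies $\int|\mathrm e^{ij\alpha}-1|^2d\nu\le20$. Averaging over $j$ and applying Fatou's lemma shows that $\nu$ is finite. For every trigonometric polynomial $M$ with a double zero at $0$, the integrals $\int M\|\hat g\|^2d\alpha/2\pi$ converge to $\int M\,d\nu$.

Let $A_l=l^{-1}\sum_{j=0}^{l-1}U^j$, with symbol $a_l$. We write $X=o_*(1)$ if $\lim_{l\to\infty}\limsup|X|=0$, where the inner limit is over the instances. We call $X$ *bounded* if $\limsup|X|$ is bounded in $l$.

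The polynomials $|\mathrm e^{-il\alpha}-1|^2|a_l|^2$, $(\operatorname{Im}a_l)^2$ and $\operatorname{Re}a_l-|a_l|^2$ have double zeros at $0$. They are uniformly bounded and tend to zero pointwise. Dominated convergence with respect to $\nu$ shows that

$$\|(U^{-l}-I)A_lg\|_2,\quad\|(A_l-A_l^*)g\|_2,\quad\langle g-A_lg,A_lg\rangle_2\quad\text{are } o_*(1). \tag{11}$$

Let $t=l\tau\ge2$. For $k\ge0$ put

$$w_k=\frac{v_k-v_{k+l}}t,\qquad s_k=\frac{Gv_k-Gv_{k+l}}t,$$

and let $w_k=0$ for $k<0$. For $k\ge0$, we have $w_k=(A_lg+\Delta_lh/t-A_l\pi/\tau)_k$. Hence $\|w-A_lg\|_2=o_*(1)$. Define

$$\gamma=g-w,\qquad\xi=h-w=\gamma+e,\qquad\zeta=\xi-\mu\gamma .$$

Their norms are bounded by (10). Average (9) over $0\le j<l$ and discard $N_j$. The average of $\Delta_j^*\Delta_j$ is $2I-A_l-A_l^*$, and (11) gives

$$\langle(2I-A_l-A_l^*)g,g\rangle_2=2\|\gamma\|_2^2+o_*(1),\qquad\langle(2I-A_l-A_l^*)g,e\rangle_2=2\langle\gamma,e\rangle_2+o_*(1).$$

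Since $\tau\le\mu$, it follows that

$$2\langle\gamma,\xi\rangle_2-\mu\|\gamma\|_2^2\le2b+o_*(1). \tag{12}$$

*Step 3: a Lipschitz inequality with the mean motion removed.* For $k\ge l$ put

$$F_k=G\rho_k-Gv_k-s_k,\qquad\delta w_k=w_{k-l}-w_k,\qquad\delta s_k=s_{k-l}-s_k,$$

and let these square-summable sequences vanish for $k<l$. By (11), $\|\delta w\|_2=o_*(1)$. Lemma 2, applied to $v_{k-l}$ and $v_{k+l}$, gives

$$\|\delta s_k\|\le\|\delta w_k\|+2\sqrt{m(k-l,k+l)}/t .$$

Hence $\|\delta s\|_2=o_*(1)$ by (10).

Fix $k\ge l$ and omit this subscript. Let $\kappa=1-\sigma$ and $\xi'=\xi+\kappa F$. Introduce the auxiliary point $p=v+\xi'$ and put $F'=Gp-Gv$, so that $\|F'\|\le\sigma\|\xi'\|$. Monotonicity for the pairs $(v_{k-l},\rho)$, $(p,v_{k+l})$ and $(\rho,p)$ gives, respectively,

$$\langle s+F,w+\xi\rangle\le\frac{m(k-l,k)}t+\frac t{t-1}\langle F-\delta s,\xi-\delta w\rangle,$$

$$-\langle s,\xi'\rangle-\langle F',w\rangle\le\frac{m(k,k+l)+\langle F',\xi'\rangle}t,$$

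$$\kappa\langle F-F',F\rangle\le\langle s+F,w+\xi\rangle-\langle F,\xi\rangle-\langle s,\xi'\rangle-\langle F',w\rangle .$$

Insert the first two inequalities into the third and sum over $k\ge l$. By (10),

$$(1-\sigma\kappa)\|F\|_2^2-\sigma\|F\|_2\|\xi\|_2\le o_*(1)\,(1+\|F\|_2^2).$$

This shows first that $\|F\|_2$ is bounded, and then that

$$\|F\|_2\le\sigma'\|\xi\|_2+o_*(1),\qquad\sigma'=\frac{\sigma}{1-\sigma+\sigma^2}<1. \tag{13}$$

*Step 4: the convex term.* We have $z_k-v_k=(1-\mu)w_k+\zeta_k$ and $\langle s_k,w_k\rangle\ge0$. For $k\ge l$, (4) therefore gives

$$B_k\le(1-\mu)\langle\omega_k-\bar\omega_k,w_k\rangle+\langle s_k,z_k-v_k\rangle+\langle F_k-e_k,\zeta_k\rangle .$$

The subgradient inequalities yield

$$t\langle\omega_k-\bar\omega_k,w_k\rangle\le B(k,k+l),\qquad\langle\omega_{k+l}-\omega_k,z_k-v_k\rangle\le B(k+l,k).$$

Moreover, $ts_k=(\omega_{k+l}-\omega_k)-(\Delta_lg)_k$ and $z_k-v_k=(1-\mu)g_k+e_k$. The quantity

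$$-\langle\Delta_lg,(1-\mu)g+e\rangle_2=\tfrac{1-\mu}2\|\Delta_lg\|_2^2-\langle\Delta_lg,e\rangle_2$$

is bounded. Summing over $k$ and using (10), we conclude that

$$b\le\langle F-e,\zeta\rangle_2+o_*(1). \tag{14}$$

*Step 5: conclusion.* Apply (5) to $\gamma$ and $\xi$, and then use (12), (14) and (13):

$$\begin{aligned}\|\xi\|_2^2+\|\zeta\|_2^2&\le2\langle\gamma,\xi\rangle_2-\mu\|\gamma\|_2^2+2\langle e,\zeta\rangle_2\\&\le2\langle F,\zeta\rangle_2+o_*(1)\le\sigma'(\|\xi\|_2^2+\|\zeta\|_2^2)+o_*(1).\end{aligned}$$

Thus $\|\xi\|_2$ and $\|\zeta\|_2$ are $o_*(1)$. The same holds for $\|e\|_2$, because $\mu e=\zeta-(1-\mu)\xi$, and for $b$ by (14). This contradicts $\|e\|_2^2+2b=1$. $\square$

**Theorem 1.** *Assume (A1)–(A3) and $\lambda L\le\sigma<1$. For all $k,n\ge0$, Algorithm 1 satisfies*

$$\|\rho_{k+n}-Q^n\rho_k\|\le C\Big(\|\rho_k-v_k\|+\sum_{j>k}\epsilon_j\Big),$$

*where $C$ depends only on $\sigma,\mu,\beta$.*

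**Proof.** Apply (8) and Lemma 5 to the sequence that starts at $\rho_k$. $\square$

**Theorem 2.** *Assume (A1)–(A3) and $\lambda L\le\sigma<1$. Let $\{u_n\}$ be generated by Algorithm 1, and let $\{\bar u_n\}$ be a run with the same $\lambda,\mu,\beta$ and no inertia. Suppose that $\varepsilon>0$ and*

$$\operatorname{dist}(\bar u_0,EP(f,K))\le R,\qquad\|u_0-\bar u_0\|+\sum_n\epsilon_n\le\varepsilon\le R/2 .$$

*Then*

$$\sup_{n\ge0}\|u_n-\bar u_n\|\le\frac{CR}{\sqrt{\log(R/\varepsilon)}}, \tag{15}$$

*where $C$ depends only on $\sigma,\mu,\beta$. The weak limits satisfy the same bound.*

**Proof.** By scaling, let $R=1$. Let $N$ be the largest integer with $3^N\le\varepsilon^{-1/2}$. Lemma 4(i) gives $\|\rho_n-\bar u_n\|\le3^n\varepsilon\le\sqrt\varepsilon$ for $n\le N$.

By (7), some $k\le N$ satisfies $\|h(\bar u_k)\|\le C/\sqrt{N+1}$. Then $\|h(\rho_k)\|\le C/\sqrt{N+1}+3\sqrt\varepsilon$. Apply Theorem 1 to both runs at this index. Since $Q$ is nonexpansive,

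$$\|\rho_n-\bar u_n\|\le C\left((N+1)^{-1/2}+\sqrt\varepsilon\right),\qquad n\ge k .$$

Together with $\|u_n-\rho_n\|\le\varepsilon$, this proves (15). The last claim follows from weak lower semicontinuity of the norm. $\square$

**Remark 2.** The proof does not give an explicit value of $C$. Also, monotonicity cannot be weakened to pseudomonotonicity in (15). On $\mathbb R$, take $\varphi=0$ and $Gx=L\min\{x,|1-x|+\delta\}$ with $\delta>0$. The run from $1-\varepsilon$ tends to $0$ uniformly in $\delta$. The run from $1$ stays near $1$ for arbitrarily many steps as $\delta\to0$.

## 4. Sharpness of the Main Result

From now on, $K=E$ and $\varphi=0$. With $\lambda=1$, the method is

$$v_n=\rho_n-G\rho_n,\qquad u_{n+1}=\rho_n-\tau Gv_n .$$

We assign the *time* $n\tau$ to $\rho_n$ and the time $n\tau+1$ to $v_n$. Distinct times differ by at least some $d=d(\tau)\in(0,1]$. Complex Hilbert spaces are regarded as real ones.

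**Theorem 3.** *Let $0<\lambda L=\sigma<1$, $\mu,\beta\in(0,1]$ and $\theta\in(0,1)$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there exist:*

- *a monotone $L$-Lipschitz operator $G$ on a separable Hilbert space, with $G0=0$;*
- *a starting point $u_{-1}=u_0=\bar u_0$ of norm at most $1$;*
- *a run of Algorithm 1 with $\epsilon_1\le\varepsilon$ and $\epsilon_n=0$ for $n\ne1$,*

*for which the weak limits of this run and of the run without inertia are at least $c/\sqrt{\log(1/\varepsilon)}$ apart.*

We let one coordinate travel with speed of order $N^{-1/2}$ for $N$ steps. A second coordinate is rotated in opposite senses at $\rho_n$ and $v_n$, which makes it grow geometrically. Monotone Lipschitz data need not have an extension of the same kind [17], so we extend only cocoercive data. The rotations are cut off logarithmically, a device familiar from the study of maps with small strain [18].

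**Proof.** Put $b=\sigma/4$, $a=b^2/2$ and $\alpha_t=a+i(-1)^{\lfloor t\rfloor}b$. Then $\alpha_{t+1}=\bar\alpha_t$, and

$$\Theta:=|1-\tau\alpha_{t+1}(1-\alpha_t)|\ge1+\tau b^2/2$$

does not depend on $t$. We choose small positive constants $\eta,\vartheta_*,\kappa,\vartheta$, in this order, depending only on $\sigma$ and $\tau$. For a large integer $N$, put

$$\mathcal T=\{n\tau,\ n\tau+1:0\le n\le N\},\quad t_*=N\tau+1,\quad r=\sqrt{\eta/t_*},\quad w_t=\Theta^{(t-t_*)/(2\tau)} .$$

The constants in $O(\cdot)$ depend only on $\sigma$ and $\tau$.

*Step 1: a reference curve.* Let $X=L^2([0,1];\mathbb C)$, $(Sx)(s)=irs\,x(s)$ and $M=I-\tau S(I-S)$. Define $p_t(s)=\mathrm e^{t\ell(s)}$, where

$$\ell(s)=\tau^{-1}\log(1-i\tau rs-\tau r^2s^2)=-irs+O(r^2),\qquad\operatorname{Re}\ell\le0 .$$

Then $\|M\|\le1$, $Mp_t=p_{t+\tau}$ and $(I-S)p_t=p_{t+1}+O(r^2)$. The norm $\|p_t\|\le1$ is nonincreasing in $t$.

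For $0\le t'<t\le t_*$, put $D=r(t-t')$ and $\Delta=\min\{D,1\}$. Once $r\le\eta$, we have pointwise $|p_t|^2=1+O(\eta)$ and $p_{t'}=p_t(\mathrm e^{isD}+O(\eta\Delta))$. Hence

$$\langle(1-i)p_t,p_t-p_{t'}\rangle=1-\frac{\sin D}D+\frac{1-\cos D}D+O(\eta\Delta).$$

The main term is positive, is asymptotic to $D/2$ at zero, and tends to $1$ at infinity. For small $\eta$, there is therefore an absolute constant $c_0>0$ with

$$\langle(1-i)p_t,p_t-p_{t'}\rangle\ge c_0\Delta,\qquad\|p_t-p_{t'}\|\le3\Delta,\qquad\|p_t\|^2\ge\tfrac12. \tag{16}$$

*Step 2: a cocoercive map on $X$.* For $t\in\mathcal T$, let $U_t$ be the closed ball with centre $p_t$ and radius $2\kappa r$. For small $\kappa$, these balls are disjoint by (16). Put $\omega_t=\vartheta w_t$ for $t<t_*$ and $\omega_{t_*}=\vartheta_*\ge\vartheta$. Define $V0=0$ and

$$Vx=\omega_t\,[\,r(1-i)p_t+x-p_t\,],\qquad x\in U_t .$$

Let $x\in U_t$ and $x'\in U_{t'}$ with $t'<t$. Then $\omega_{t'}\le(1-c_1)\omega_t$, where $c_1=1-\Theta^{-d/(2\tau)}$. Also, $\Delta\ge rd$ and $\|Vx-Vx'\|\le4r\omega_t$. For all small $\kappa$, (16) gives

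$$\langle Vx-Vx',x-x'\rangle\ge r\omega_t\Delta\,(c_0c_1-O(\kappa))\ge\tfrac12c_0c_1d\,r^2\omega_t .$$

The final lower bound also holds for $x'=0$ when $r$ is small, because $\langle Vx,x\rangle\ge r\omega_t/4$. Within one ball, $V$ is $1/\omega_t$-cocoercive. Thus $V$ is $2/a$-cocoercive if $\vartheta_*$ is small, and this choice does not depend on $\kappa$. Extend $V$ to $X$ by Lemma 1.

If $\|x-p_t\|\le\kappa r$ and $x'\notin U_t$, the segment from $x$ to $x'$ begins with a piece of length $\kappa r$ inside $U_t$. Monotonicity along this segment gives

$$\langle Vx-Vx',x-x'\rangle\ge\vartheta w_t\kappa^2r^2. \tag{17}$$

*Step 3: the operator.* Let $E=X\times\mathbb C$, $\delta=\kappa\sqrt{a\vartheta}/4$ and $\varrho_t=\delta rw_t$. Put

$$Z_t=\{(x,y):\|x-p_t\|\le\kappa r,\ |y|\le\varrho_t\},\qquad Z=\Big\{(x,y):x\notin\bigcup_tU_t,\ |y|\le\delta r\Big\}.$$

Let $s_0=\mathrm e^{-2b/a}$, $y_*=s_0\varrho_0/4$ and $y_0=\tau\alpha_1y_*$. Set $k_0=(1-\alpha_0)y_0-y_*$, so that $|k_0|\le\varrho_0/2$, and set $k_t=0$ for $t>0$. Define

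$$G_1(x,y)=(Vx,\,ay+k_t)\ \text{ on } Z_t,\qquad G_1(x,y)=(Vx,0)\ \text{ on } Z .$$

This map is $1/a$-cocoercive on each of these sets. Take two points in different sets, and let $t$ be the largest time involved. Consider the expression $\langle G_1u-G_1u',u-u'\rangle-a^{-1}\|G_1u-G_1u'\|^2$. By (17) and the cocoercivity of $V$, the first coordinate contributes at least $\frac12\vartheta w_t\kappa^2r^2$. The second contributes at least $-8\delta^2r^2w_t/a=-\frac12\vartheta w_t\kappa^2r^2$. Hence $G_1$ has a $1/a$-cocoercive extension to $E$.

On $[0,1]$, let $\chi(s)=\min\{1,2-2s\}$ and $\psi(s)=\min\{1,\frac a{2b}\log\frac1s\}$. Define

$$G_2(x,y)=\Big(0,\ (\alpha_t-a)\,\chi\Big(\frac{\|x-p_t\|}{\kappa r}\Big)\,\psi\Big(\frac{|y|}{\varrho_t}\Big)\,y\Big)\quad\text{on } Z_t,$$

and $G_2=0$ elsewhere. This map is continuous. On $Z_t$, its derivative in $y$ is a skew map of norm at most $b$ plus a map of norm at most $a/2$. Its Lipschitz constant in $x$ is at most $2b\delta w_t/\kappa$. Thus $G_2$ is $2b$-Lipschitz.

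For two points of $Z_t$, the monotonicity pairing of $G_1+G_2$ is at least

$$\omega_t\|x-x'\|^2+\tfrac a2|y-y'|^2-\frac{2b\delta w_t}\kappa\|x-x'\||y-y'|\ge0 .$$

Every segment splits into finitely many pieces, each lying in some $Z_t$ or in $\{G_2=0\}$. Hence $G_1+G_2$ is monotone on $E$. The operator $G(x,y)=(Sx,0)+(G_1+G_2)(x,y)$ is monotone and satisfies $G0=0$. Its Lipschitz constant is at most $r+a+2b\le\sigma$. Moreover,

$$G(x,y)=(Sx+Vx,\ \alpha_ty+k_t)\quad\text{if }\ \|x-p_t\|\le\kappa r/2,\ \ |y|\le s_0\varrho_t. \tag{18}$$

*Step 4: the two runs.* Start at $(p_0,y_0)$. In the inertial run, take $\theta_1=\Theta^{-N/2}$ and $\theta_n=0$ otherwise. We show by induction that, in both runs and for $n\le N$, the points $\rho_n$ and $v_n$ lie in the sets (18) belonging to their times.

Let $x_n$ be the first coordinate of $\rho_n$. For $n<N$, (18) gives $x_{n+1}=Mx_n+O(\vartheta rw_{n\tau+1})$, apart from one inertial term of size $O(\theta_1r)$. The weights form a geometric series. For large $N$, the first coordinates of $\rho_n$ and $v_n$ are therefore within $O(\vartheta r)$ of $p_{n\tau}$ and $p_{n\tau+1}$. This distance is at most $\kappa r/2$ for small $\vartheta$.

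The second coordinates of $v_0$ and $u_1$ are $y_*$ and $0$. Without inertia, the second coordinate then stays zero. With inertia, the second coordinate of $\rho_n$ has modulus $|y_0|\Theta^{n-1-N/2}$ for $1\le n\le N+1$. For $n\le N$, this is at most $s_0\varrho_{n\tau}/4$, and passing to $v_n$ at most doubles it. This completes the induction. At index $N+1$, the second coordinates of the two runs differ by

$$|y_0|\Theta^{N/2}=c_2r,\qquad c_2=\tfrac14\tau|\alpha_1|s_0\delta\,\Theta^{-1/(2\tau)}\le\delta .$$

We now show that this difference persists. The point $v_N$ has time $t_*$, so in both runs

$$x_{N+1}=p_{(N+1)\tau}-\tau\vartheta_*r(1-i)p_{t_*}+O(\kappa r).$$

For $\kappa$ small compared with $\tau\vartheta_*$, it follows that

$$\|x_{N+1}\|^2=(1-2\tau\vartheta_*r)\|p_{t_*}\|^2+O(\kappa r+r^2)\le\|p_{t_*}\|^2-5\kappa r .$$

Every point of every $U_t$ has squared norm at least $\|p_{t_*}\|^2-4\kappa r$. By Lemma 4(ii), the iteration for $S+V$ on $X$ does not increase the norm. Cocoercivity of $V$ also gives $\|x-Sx-Vx\|^2\le(1+2r^2)\|x\|^2$. Hence all later points $\rho_n,v_n$ lie in $Z$, where the second coordinate of $G$ vanishes. The limits are thus at least $c_2r$ apart.

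Finally, take $N=\lceil2\log(1/\varepsilon)/\log\Theta\rceil$. Then $\epsilon_1:=\theta_1\|u_1-u_0\|\le\varepsilon$, and $r$ has order $1/\sqrt{\log(1/\varepsilon)}$. Scaling by $1/2$ gives $\|u_0\|\le1$. $\square$

**Corollary 1.** *Assume (A1)–(A3) and $0<\lambda L<1$. Let $\Phi(u)$ be the weak limit of the run without inertia that starts at $u$. On each bounded set, $\Phi$ has modulus of continuity $O(1/\sqrt{\log(1/\varepsilon)})$. For one fixed operator on a separable Hilbert space, this order is attained on a ball. In particular, $\Phi$ need not be Hölder continuous on bounded sets.*

**Proof.** The upper bound is Theorem 2. For the lower bound, take the orthogonal sum of the operators of Theorem 3 for $\varepsilon=2^{-j}$. Each summand is invariant. In it, compare the starting points $u_1$ and $\rho_1$. $\square$

## 5. Application to Locally Verified Stepsizes

Adaptive rules, such as that of Khobotov [19], test the stepsize only at points where $G$ has been evaluated. For $\sigma\in(0,1)$, we call a run *$\sigma$-verified* if it passes every such test:

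$$\lambda\|Gx-Gy\|\le\sigma\|x-y\|\quad\text{for all }x,y\in\{\rho_n,v_n:n\ge0\}. \tag{19}$$

The proof of Lemma 4(ii) uses the Lipschitz condition only for the pair $(\rho_n,v_n)$. Thus a verified run satisfies (7) and converges weakly to a solution. To decide whether it is also stable, we need an oscillation that the tests (19) cannot detect.

**Lemma 6.** *Let $\tau,\sigma\in(0,1)$. There are $\zeta,H\in\mathbb C$ and $\nu>0$, with $|\zeta|=1$, such that $\Gamma=(1-\zeta)/\tau$ and $Y=1-H$ satisfy:*

*(a) $\operatorname{Re}H>0$ and $\operatorname{Re}(\Gamma\bar Y)>0$;*

*(b) $\nu^2+\inf_{j\in\mathbb Z}\operatorname{Re}\big[(\zeta^jH-\Gamma)\overline{(\zeta^j-Y)}\big]>0$;*

*(c) if $m=1/\tau$ is an integer, then $|\zeta^mH-\Gamma|^2+\nu^2<\frac14\sigma^2|\zeta^m-Y|^2$.*

**Proof.** If $1/\tau$ is not an integer, take $\zeta=-1$, $H=\frac12$ and $\nu$ large.

Let $m=1/\tau\ge2$ be an integer. Put $\zeta=\mathrm e^{2i\phi}$ with $\phi\in[\phi_1,\phi_2]=[\frac\pi{2m-1},\frac{3\pi}{4m}]$. Set $H_0=\zeta^{-m}\Gamma$, $Y_0=1-H_0$ and $W=\bar H_0+\Gamma\bar Y_0$. Direct calculation gives

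$$\operatorname{Re}H_0=-2m\sin\phi\,\sin((2m-1)\phi)\ge0,\qquad\operatorname{Re}(\Gamma\bar Y_0)=2m\sin^2\phi\,(1-2m\cos2m\phi)>0,$$

$$\operatorname{Im}W=2m\sin\phi\,[\cos((2m-1)\phi)-\cos\phi-2m\sin\phi\,\sin2m\phi].$$

For $H=H_0$ and $j=m+k$, the real part in (b) equals

$$\operatorname{Re}[(1-\zeta^k)W]=2\sin k\phi\,(\sin k\phi\,\operatorname{Re}W+\cos k\phi\,\operatorname{Im}W). \tag{20}$$

We choose $\phi$ so that (20) is nonnegative for all $k$. Let $c=\cos\phi_1$. At $\phi=\phi_1$,

$$\operatorname{Re}W=2m(1-c^2)(1+2mc),\qquad\operatorname{Im}W=2m\sin\phi_1\,(1+c)(2m(1-c)-1).$$

If $\operatorname{Im}W\ge0$ there, then $0\le\operatorname{Im}W\le\tan\phi_1\operatorname{Re}W$. Since $|\tan k\phi_1|\ge\tan\phi_1$ whenever $\sin k\phi_1\ne0$, the choice $\phi=\phi_1$ works. Otherwise, observe that $\operatorname{Im}W=2m\sin\phi_2\,[(2m-1)\sin\phi_2-\cos\phi_2]>0$ at $\phi_2$. We then take an intermediate $\phi$ with $\operatorname{Im}W=0$.

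Since $|H_0|=2m\sin\phi>2$, we have $Y_0\ne\zeta^m$. Choose $0<\nu<\frac\sigma2|\zeta^m-Y_0|$, and obtain $H$ by adding a sufficiently small positive number to $H_0$. $\square$

**Theorem 4.** *Let $K=E$, $\varphi=0$ and $\sigma,\theta\in(0,1)$.*

*(i) Let $\mu=\beta=1$. Assume (A1), (A3) and $\lambda L\le\Lambda$, where $\Lambda>0$ is arbitrary. Then (15) holds for any two $\sigma$-verified runs as in Theorem 2, with $C$ depending only on $\sigma$ and $\Lambda$.*

*(ii) Let $\beta\mu<1$. There are $\Lambda,c>0$ such that, for every $\varepsilon>0$, some monotone $L$-Lipschitz operator on a separable Hilbert space, with $G0=0$ and $\lambda L\le\Lambda$, has the following property. A run with $\sum\epsilon_n\le\varepsilon$ and the run without inertia start at the same $u_0$ with $\|u_0\|\le1$. Both are $\sigma$-verified, and their limits are at least $c$ apart.*

**Proof.** (i) We adapt the residual argument of [7]. Here $h_k=G\rho_k$, $g_k=Gv_k$, $B_k=0$ and $\rho_{k+1}-v_k=e_k+\pi_k$. Monotonicity for $(\rho_{k+1},\rho_k)$ and (19) for $(\rho_{k+1},v_k)$ give

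$$\begin{aligned}\|h_{k+1}\|^2-\|h_k\|^2&\le\|h_{k+1}-g_k+\pi_k\|^2-\|e_k+\pi_k\|^2\\&\le-(1-\sigma)\|e_k+\pi_k\|^2+\frac{\|\pi_k\|^2}{1-\sigma}.\end{aligned}$$

Summation gives the conclusion of Lemma 5. Lemma 4(iii) does not use the bound on $\lambda L$, so Theorem 1 follows. The proof of Theorem 2 then applies with $3$ replaced by $3+\Lambda+\Lambda^2$.

(ii) Take $\zeta,H,\nu,\Gamma,Y$ from Lemma 6. Choose $c_0\in(0,1)$ so that the three positive quantities in (a) and (b) are at least $4c_0$. We choose small positive numbers $\eta,\delta,r$, in this order. Only $r$ depends on $\varepsilon$.

*The trajectories.* Let $X=L^2([-1,1],(1-|s|)ds;\mathbb C)$ and $Z(s)=\zeta\mathrm e^{i\eta s}$. The integral of $Z^j$ is $\zeta^j\chi_j$, where $\chi_j=(\sin(\eta j/2)/(\eta j/2))^2\in[0,1]$ and $\chi_0=1$. Put

$$M=1-i\tau r-\tau r^2,\qquad a_n=\delta r|M|^n,\qquad\Gamma_Z=\frac{1-|M|Z}\tau,\qquad s_n=\frac{\tau c_0}4\sum_{k<n}a_k^2 .$$

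Then $\Gamma_Z=\Gamma+O(\eta+r^2)$ uniformly, and

$$s_\infty=\frac{c_0\delta^2}{4(2-\tau-\tau r^2)}\in[c_0\delta^2/8,\,1].$$

Let $E=\mathbb C\times(X\times\mathbb R)^2\times\mathbb R$, and let $\iota_\pm$ be the embeddings of $X\times\mathbb R$ as the two middle factors. Define $V0=0$ and

$$\begin{aligned}\rho_n^\pm&=\big(M^n,\ \iota_\pm(a_nZ^n,0),\ \pm s_n\big),&V\rho_n^\pm&=\big(0,\ \iota_\pm(a_nHZ^n,\nu a_n),\ 0\big),\\ v_n^\pm&=\big((1-ir)M^n,\ \iota_\pm(a_nYZ^n,-\nu a_n),\ \pm s_n\big),&Vv_n^\pm&=\big(0,\ \iota_\pm(a_n\Gamma_ZZ^n,0),\ \mp\tfrac{c_0}4a_n^2\big).\end{aligned}$$

Let $S$ multiply the first coordinate by $ir$ and annihilate the others, and put $G=S+V$. Substitution shows that $v_n^\pm=\rho_n^\pm-G\rho_n^\pm$ and $\rho_{n+1}^\pm=\rho_n^\pm-\tau Gv_n^\pm$.

*Extension of $V$.* We check that $V$ is cocoercive with a constant independent of $r$. Consider two points with indices $n$ and $k$.

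Suppose first that they belong to the same run and are both of type $\rho$ or both of type $v$. Put $\Delta=\|a_nZ^n-a_kZ^k\|\ge|a_n-a_k|$. By (a), their monotonicity pairing is at least $c_0\Delta^2$, because the last coordinate contributes a nonnegative term. Their $V$-values differ by $O(\Delta)$, as required.

For every other pair, we claim that the middle coordinates contribute at least $c_0(a_n^2+a_k^2)$. For points of different runs, this follows from (a) and orthogonality. The same holds if one point is the origin, to which we assign amplitude zero. For $\rho_n$ and $v_k$ in one run, the contribution is

$$a_n^2\operatorname{Re}H+a_k^2\operatorname{Re}(\Gamma\bar Y)+a_na_k\left(\nu^2-\chi_{n-k}\operatorname{Re}[\zeta^{n-k}(H\bar Y+\bar\Gamma)]\right), \tag{21}$$

up to an error $O((\eta+r^2)(a_n^2+a_k^2))$. Fix a small $\eta$. There is $j_0$ such that the last bracket in (21) is nonnegative for $|n-k|>j_0$. For $|n-k|\le j_0$, we have $a_n/a_k\to1$ as $r\to0$. With equal amplitudes, (21) is affine in $\chi_{n-k}$, and it is at least $4c_0a_n^2$ at both endpoints $0$ and $1$, by (a) and (b). This proves the claim.

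For these pairs, the last coordinate contributes at least $-\frac{c_0}2(a_n^2+a_k^2)$, and the $V$-values differ by $O(a_n+a_k)$. Thus $V$ is cocoercive. By Lemma 1, $G$ extends to a monotone operator on $E$ with a Lipschitz constant $\Lambda$ independent of $r$.

*Verification of (19).* For $r\le\sigma/2$, it suffices to show that $V$ is $\sigma/2$-Lipschitz on each run. Put $\ell=\tau^{-1}\log M=-ir-(1-\tau/2)r^2+O(r^3)$. A point of time $t$ has first coordinate $\mathrm e^{t\ell}(1+O(r^2))$, and its $V$-value has norm $O(\delta r|\mathrm e^{t\ell}|)$.

For $t\ge d$ and small $r$, we have $|1-\mathrm e^{t\ell}|\ge dr/4$. This follows from the argument of $\mathrm e^{t\ell}$ when $t\le1/r$, and from its modulus when $t>1/r$. Points of times $t<t'$ are therefore at least $dr|\mathrm e^{t\ell}|/5$ apart, and the required bound holds for small $\delta$.

Equal times occur only for $\rho_{k+m}$ and $v_k$, when $m=1/\tau$ is an integer. Their $V$-values have squared distance $a_k^2(|\zeta^mH-\Gamma|^2+\nu^2+O(\eta+r))$. The points have squared distance at least $a_k^2(|\zeta^m-Y|^2-O(\eta+r))$. Condition (c) gives the required bound.

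*Conclusion.* Take $u_0=\rho_0^-$, $u_{-1}=u_0-(\rho_0^+-\rho_0^-)/\theta$, $\theta_0=\theta$, and $\theta_n=0$ for $n\ge1$. The inertial run follows $\rho_n^+$, and the run without inertia follows $\rho_n^-$. The total inertia is $\sqrt2\,\delta r$, which is at most $\varepsilon$ for small $r$. The limits $(0,0,\pm s_\infty)$ are at least $c_0\delta^2/4$ apart. Scaling by $1/2$ gives $\|u_0\|\le1$. $\square$

**Remark 3.** Theorem 4(ii) explains the auxiliary point $p$ in Lemma 5. When $\beta\mu<1$, the inequality $\lambda\|Gx-Gy\|\le\sigma\|x-y\|$ at the points of a run is not enough for Theorem 1. Any proof must also use it at points that the algorithm never evaluates.
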